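# Distributed Verification of Structural Controllability with Exactly Known Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a connected network of $r$ linear time-invariant subsystems can decide whether it is structurally controllable by exchanging messages between neighbors. Carvalho, Pequito, Aguiar, Kar and Johansson solved this problem for zero/nonzero patterns, and asked what can be done when some entries are known exactly. We allow every entry of a subsystem to be either a known rational number or an independent free parameter. We assume that each of the $\mu$ scalar signals between subsystems has a free gain.

We give a deterministic algorithm that decides structural controllability with $(K+1)\mu N^{o(1)}+O(rL)$ bits, summed over all links. Here $N$ is the number of states and inputs, $K$ is the number of distinct minimal polynomials of fixed uncontrollable modes of the isolated subsystems, and $L$ is their total length. For patterns, the bound is $\mu N^{o(1)}$. On every interconnection graph, we show that asynchronous algorithms need $\Omega(K\mu)$ bits in the worst case, even with randomization. The computation is polynomial for patterns. In general, it is exponential only in the largest number of signals at a subsystem with a known nonzero entry.

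## I. Introduction

Large dynamical systems, such as power grids and vehicle formations, are assembled from subsystems whose models are held by different agents. An agent often knows part of its model exactly, for instance an integrator or a conservation law, while coupling strengths remain uncertain. Known entries can cause cancellations that no zero/nonzero pattern reveals. It is therefore desirable to verify controllability with these entries taken into account, and with communication governed by the size of the interfaces rather than of the models.

Carvalho et al. [1, Theorem 6] gave a distributed test for arbitrary interconnections of patterns. Its cost is dominated by a term $O(r\beta^2\max_i n_i^3)$, where $\beta$ counts boundary vertices and $n_i$ is the dimension of subsystem $i$. This term comes from up to order $\beta^2$ sweeps of a maximum flow method, each of which exchanges boundary data. They leave the treatment of known entries open.

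We extend their theorem to known entries. Each mode that has to be tested costs as much communication as $N^{o(1)}$ exchanges of one number per signal. For patterns, at most one mode has to be tested. The improvement is in generality and communication: we do not claim fewer arithmetic operations than [1].

**Related Work:** Structural controllability originates with Lin [2]. Centralized criteria that combine known entries with free parameters are due to Corfmat and Morse [3], Anderson and Hong [4], and Murota [5]. For networked systems, Zhang and Zhou [6] separate fixed from parameter-dependent uncontrollable modes, and test the former by matroid intersection. Section IV-A is a version of this known theory, proved in the form we need. Our contribution is the communication needed to carry out the test.

Two parties can solve bipartite matching with nearly linear communication [7], [8]. In a network of $n$ processors, $\tilde O(n^2)$ messages suffice [9]. Known entries, however, lead to sums of general matroid rank functions. The closest result we know for such sums is by Ghadiri et al. [10]. They minimize a sum of convex functions, the $i$-th depending on $d_i$ variables, with $\tilde O(\sum_i d_i^2)$ bits written on a blackboard that everyone reads for free. For our submodular sums we obtain $N^{o(1)}\sum_i d_i$ bits, with every hop charged.

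Several ingredients are borrowed:

- Cycle steps for a logarithmic barrier go back to Wallacher and Zimmermann [11]. Chen et al. [12] combine them with lazy updates and hierarchies of sparse graphs.
- We use greedy spanners [13] and their stacking in layers [14].
- We use Razborov's bound on submodular complexity measures [15].
- The clustering is that of Awerbuch [16] and Alon et al. [17].

**Main Contributions:**

$(i)$ We minimize a sum of bounded integer-valued submodular functions over a tree of depth $k$. The weighted communication is linear in the separator sizes, up to a polylogarithmic factor per level. The computation is exponential in the size of the largest summand's ground set (Theorem 1).

$(ii)$ We decide structural controllability, with known rational entries and free signal gains, on any connected network with $(K+1)\mu N^{o(1)}+O(rL)$ bits (Theorem 2).

$(iii)$ For every interconnection graph and every $K\ge1$, we give a family of systems on which this bound is optimal among asynchronous algorithms up to a factor $(K\mu)^{o(1)}$ (Theorem 3).

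Section II states the problem and Section III collects the tools. Section IV contains the results and their proofs. Section V gives examples, and Section VI lists what remains open.

## II. Problem Statement

Consider $r\ge2$ subsystems
$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\ne i}E_{i,j}x_j,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{p_i},\tag{1}$$
which together form a pair $(A,B)$. Put $n=\sum_i n_i$ and $N=n+\sum_i p_i$, and assume $N\ge4$.

A *signal* $e$ from $j$ to $i$ is a nonzero column of $E_{i,j}$, and $x(e)$ is the state of subsystem $j$ that indexes it. Let $\mathcal S$ be the set of signals and $\mu=|\mathcal S|$. Let $\mathcal S_i$ consist of the signals entering or leaving $i$. The *signal graph* has the subsystems as vertices and one directed edge per signal. We assume that it is weakly connected.

We assume that column $e$ equals $\psi_eG_e$, where the *gain* $\psi_e$ is a free parameter. Every entry of $A_i$, $B_i$ and $G_e$ is either a known rational number or a free parameter. All free parameters are distinct indeterminates.

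We call $i$ a *pattern subsystem* if all known entries of $A_i$, $B_i$ and the columns $G_e$ entering $i$ are zero. If all subsystems are of this kind, we have the model of [1], because multiplying free entries by a free gain does not change the set of realizations. Let $b$ be the largest $|\mathcal S_i|$ among the subsystems that are not pattern subsystems, with $b=0$ if there are none.

**Definition 1.** System (1) is *structurally controllable* if $(A,B)$ is controllable for some real values of the free parameters.

**Definition 2.** A number $\lambda\in\mathbb C$ is *critical* if, for some $i$, the matrix $[\lambda I-A_i,\ B_i]$ has rank below $n_i$ for all values of the free parameters. Its minimal polynomial over $\mathbb Q$ is a *critical polynomial*. We write $K$ for the number of distinct critical polynomials and $L$ for their total binary length.

A critical number is an eigenvalue of some $A_i$ with its free entries set to zero. Hence it is algebraic, and $K\le n$. For patterns only $0$ can be critical, so $K\le1$ and $L=O(1)$.

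Subsystem $i$ knows $A_i$, $B_i$, its entering columns, and which states it sends to which neighbor. Neighbors agree on a numbering of their common signals, and subsystems have distinct identifiers of $O(\log N)$ bits. Neighbors communicate asynchronously in both directions. Messages are self-delimiting and carry the identifiers of sender and receiver. The *communication* of an algorithm is the total length of its messages over all links.

*Problem.* Let every subsystem learn whether (1) is structurally controllable, with as little communication as possible.

## III. Preliminaries and Terminology

Ranks are generic, that is, taken over the field of rational functions in the free parameters. Suppose that each entry of a matrix is either an element of a given number field or such an element plus its own indeterminate. Then the rank is computable in deterministic polynomial time by matroid methods [5]. Rational polynomials can also be factored in polynomial time [18].

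A set function is *submodular* if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. A *capacity function* on $V$ is a nonnegative submodular function $H$ with $H(\emptyset)=H(V)=0$. Its Lovász extension is
$$\hat H(y)=\int_{\mathbb R}H(\{v:y_v>\theta\})\,d\theta,\qquad y\in\mathbb R^V.$$
It is nonnegative, positively homogeneous, unchanged by adding a constant to $y$, and convex [19]. Moreover, $\hat H(1_S)=H(S)$. Applying submodularity at each level gives
$$\hat H(y\vee y')+\hat H(y\wedge y')\le\hat H(y)+\hat H(y').\tag{2}$$

**Lemma 1 (Rado–Perfect [20]).** Let $Q_0$ be a finite set of vectors, and let $Q_e$, $e\in\mathcal S$, be finite nonempty sets of vectors. The largest rank obtained by adding to $Q_0$ one vector from each $Q_e$ is
$$\min_{S\subseteq\mathcal S}\Big(\operatorname{rank}\big(Q_0\cup\textstyle\bigcup_{e\in S}Q_e\big)+|\mathcal S\setminus S|\Big).$$

**Lemma 2 (Razborov [15]).** Let $f\ge0$ be submodular on $V$. Suppose that $f\le D$ on $\emptyset$, on $V$, on $O_1,\dots,O_m$ and on their complements. Then $f\le4(m+1)D$ on every Boolean combination of the $O_i$.

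*Proof.* Let $R_j$ be the set defined by a uniformly random Boolean function of $O_1,\dots,O_j$. With independent copies $R,R'$ of $R_{j-1}$, we can write
$$R_j=(R\cap O_j)\cup(R'\cap O_j^c)=(R\cup O_j^c)\cap(R'\cup O_j).$$
Since $f\ge0$, its value on a union or an intersection is at most the sum of its values on the two sets. Add the two resulting bounds, take expectations, and use submodularity. This gives
$$2\,\mathbb Ef(R_j)\le2\,\mathbb Ef(R_{j-1})+f(O_j)+f(O_j^c),$$
so $\mathbb Ef(R_m)\le(m+1)D$. Every Boolean combination $S$ equals $(R_m\cap(S\triangle R_m^c))\cup(R_m^c\cap(S\triangle R_m))$. Each of the four sets in this expression is distributed as $R_m$. ∎

**Lemma 3 (cf. [13]).** Let $M\ge4$ be a power of two and $d=2\log_2M$. Suppose that the edges of a multigraph on $m\le M$ vertices are ordered so that the ends of an edge are never joined by a path of at most $d$ earlier edges. Then there are at most $2m$ edges.

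*Proof.* There is no cycle of length at most $d+1$. More than $2m$ edges would give a subgraph of minimum degree at least three. In it, more than $M$ non-backtracking walks of length $d/2$ leave a vertex. Two of them share their last vertex, which gives a cycle of length at most $d$. ∎

## IV. Main Results

We first reduce the problem to one graph search and $K$ minimizations of sums of local submodular functions (Lemmas 4–6). We then prove an inequality that lets subsystems work with inexact dual variables (Lemma 7). It underlies Algorithm 1, which performs the minimization over a tree (Theorem 1). Algorithm 2 embeds such a tree in the network and solves the Problem (Theorem 2). The lower bound comes last (Theorem 3).

### A. Reduction to local rank functions

Call a state *excited* if its row of $(sI-A)^{-1}B$ is not identically zero.

**Lemma 4.** System (1) is structurally controllable if and only if every state is excited and $\operatorname{rank}[\lambda I-A,\ B]=n$ for every critical $\lambda$.

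*Proof.* Both conditions are clearly necessary. Assume that they hold, and let $\xi$ be the vector of free parameters. Let $\delta$ be the monic greatest common divisor in $\mathbb C(\xi)[s]$ of the maximal minors of $[sI-A,\ B]$. By the Hautus test, structural controllability is equivalent to $\delta=1$.

The polynomial $\delta$ divides the monic polynomial $\det(sI-A)$, so $\delta\in\mathbb C[\xi][s]$ by Gauss's lemma. Being monic, it divides every maximal minor in that ring.

Each parameter occurs in only one column of $[sI-A,\ B]$, and each column is omitted by some nonzero maximal minor. For an input column, take $\det(sI-A)$. For a state column, use excitation and Cramer's rule. Hence $\delta$ involves no parameter.

If $\delta$ had a root $\lambda\in\mathbb C$, the rank at $\lambda$ would be below $n$ for all $\xi$. Setting the gains to zero shows that $\lambda$ would be critical, a contradiction. ∎

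For a state $x$ of subsystem $i$, write $u\to x$ if row $x$ of $(sI-A_i)^{-1}B_i$ is nonzero. Write $e\to x$ if $e$ enters $i$ and entry $x$ of $(sI-A_i)^{-1}G_e$ is nonzero. By Cramer's rule, subsystem $i$ can decide these relations by rank tests at $s=0,\dots,n_i$. A *chain to $x$* is a sequence of signals with
$$u\to x(e_1),\quad e_1\to x(e_2),\quad\dots,\quad e_m\to x.$$
The empty sequence is a chain if $u\to x$.

**Lemma 5.** A state is excited if and only if there is a chain to it.

*Proof.* Expand $(sI-A)^{-1}B$ as a power series in the gains. Row $x$ is a sum over the chains to $x$. Each chain contributes $\psi_{e_1}\cdots\psi_{e_m}$ times a nonzero row that contains no gain. Take a shortest chain, if there is one. Its signal $e_j$ cannot occur before position $j$ in any chain, since that would give a shorter chain to $x$. So no other chain has the same monomial, and its term does not cancel. ∎

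Let $G_i$ collect the columns $G_e$ entering $i$. Let $C_i$ have, for each signal $e$ leaving $i$, the unit row that selects $x(e)$. Define
$$\Pi_i(\lambda)=\begin{bmatrix}\lambda I-A_i&B_i&G_i&0\\ C_i&0&0&I\end{bmatrix}.$$
Call the first $n_i+p_i$ columns *permanent*. The remaining columns are indexed by $\mathcal S_i$. For $S\subseteq\mathcal S_i$, let $f_i^\lambda(S)$ be the rank of the permanent columns together with the columns in $S$, minus the number of signals in $S$ that leave $i$. This function is submodular, and adding an element changes it by at most one.

**Lemma 6.** $\displaystyle\operatorname{rank}[\lambda I-A,\ B]=\min_{S\subseteq\mathcal S}\sum_i f_i^\lambda(S\cap\mathcal S_i)$.

*Proof.* In $\operatorname{diag}(\Pi_i(\lambda))$, each signal $e$ has one column at its sender and one at its receiver. Replace them by the first plus $\psi_e$ times the second. Eliminating the identity block shows that the new matrix has rank $\mu+\operatorname{rank}[\lambda I-A,\ B]$.

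The minors of the new matrix are multilinear in the gains. Their coefficients are the minors obtained by choosing one column from each pair. Its rank is therefore the largest rank of such a choice. By Lemma 1, this is $\mu+\min_S\sum_i f_i^\lambda(S\cap\mathcal S_i)$. ∎

### B. A comparison inequality

Convexity gives $\hat H(\sum_S\pi_S1_S)\le\sum_S\pi_SH(S)$ for $\pi_S\ge0$. The next lemma shows that a similar bound survives all small Lipschitz perturbations.

**Lemma 7.** Let $H$ be a capacity function on $V$, and let $\pi_S\ge0$ for $S\subseteq V$. Put
$$y=\sum_S\pi_S1_S,\qquad z(u,v)=\sum_S\pi_S|1_S(u)-1_S(v)|.$$
Let $J,m$ be positive integers such that $2^{-J}<z(u,v)\le2^J$ for all $u\ne v$, and $(2J+1)|V|^2(2/3)^m\le1/2$. If $|\varphi_u-\varphi_v|\le z(u,v)/(18Jm)$ for all $u,v$, then
$$\hat H(y+\varphi)\le24m\sum_S\pi_SH(S).$$

*Proof.* Put $\mathcal H=\sum_S\pi_SH(S)$. For $-J\le j\le J$ and $1\le i\le m$, let $Y_{j,i}=\sum_SN_{j,i,S}1_S$, where the $N_{j,i,S}$ are independent Poisson variables with means $2^{-j}\pi_S$. Then
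$$\mathbb EY_{j,i}=2^{-j}y,\qquad\mathbb E\hat H(Y_{j,i})\le2^{-j}\mathcal H.$$

Let $O_{j,i}$ be the set where $Y_{j,i}$ is odd. It separates $u$ and $v$ with probability $(1-e^{-2z(u,v)/2^j})/2$, which exceeds $1/3$ when $z(u,v)>2^j$. Call the classes of the partition generated by $O_{j,1},\dots,O_{j,m}$ the *$j$-atoms*. Let $\mathcal G$ be the event that, for every $j$, all $j$-atoms have $z$-diameter at most $2^j$. By a union bound, its probability $p$ is at least $1/2$.

Fix $j<J$. Let $Y_j$ be the sum of the $2m$ vectors $Y_{j,i}$ and $Y_{j+1,i}$, and let $D_j$ be the sum of their $\hat H$-values. If $Y$ is one of these vectors and $O$ is its odd set, then
$$Y+1_O=2\lceil Y/2\rceil,\qquad Y+1_{O^c}=2\lfloor Y/2\rfloor+1.$$
Comparing level sets shows that both have $\hat H$-value at most $2\hat H(Y)$.

The function $S\mapsto\hat H(Y_j+1_S)$ is nonnegative, and it is submodular by (2). By subadditivity of $\hat H$, it is at most $2D_j$ on $\emptyset$, on $V$, on the $2m$ odd sets and on their complements. Lemma 2 and convexity now give
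$$\hat H(Y_j+\chi)\le8(2m+1)D_j\le24mD_j\tag{3}$$
for every $\chi\in[0,1]^V$ that is constant on each intersection of a $j$-atom with a $(j+1)$-atom.

Let $\phi$ be any $1$-Lipschitz function for $z$. For $j<J$, let $\phi_j(v)$ be the minimum of $\phi$ on the $j$-atom of $v$, and let $\phi_J=\min_V\phi$. On $\mathcal G$ we have $\phi_{-J}=\phi$ and $0\le\phi-\phi_j\le2^j$. Define
$$\chi_j=\frac{\phi_j-\phi_{j+1}+2^j}{3\cdot2^j}\ \text{ on }\mathcal G,\qquad\chi_j=0\ \text{ off }\mathcal G.$$
Then (3) applies to $\chi_j$. By telescoping, the vector $X=\sum_{j=-J}^{J-1}2^j(Y_j+\chi_j)$ has mean $3Jm\,y+(p/3)\phi$ plus a constant. By (3), $\mathbb E\hat H(X)\le24m\cdot3Jm\,\mathcal H$. Jensen's inequality yields
$$\hat H\Big(y+\frac{p}{9Jm}\phi\Big)\le24m\mathcal H.$$
Take $\phi=(9Jm/p)\varphi$, which is $1$-Lipschitz because $p\ge1/2$. ∎

### C. Minimization over a tree

Let $T$ be a rooted tree of processors, of depth at most $k$, whose root is not a leaf. Each leaf $t$ holds an integer-valued capacity function $h_t$ on a set $V_t$. All these sets contain two special elements $v_-$ and $v_+$. We seek
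$$\nu=\min\Big\{\sum_{t\text{ leaf}}h_t(S\cap V_t):\ v_+\in S,\ v_-\notin S\Big\}.$$

For an inner node $t$ other than the root, let $V_t$ consist of $v_\pm$ and the elements that occur both in a leaf below $t$ and in a leaf not below $t$. The edge above $t$ has a weight $w_t$, and $W=\sum_tw_t|V_t|$. Let $M\ge4$ be a power of two such that the weights are positive multiples of $1/M$ and
$$1\le W\le M,\qquad\sum_{t\text{ leaf}}\big(|V_t|+\max h_t\big)\le M.$$
Each node knows $M$, $k$, and the sets and weights of its incident edges. Elements have names of $O(\log M)$ bits. We use the parameters
$$d=2\log_2M,\quad\alpha=8d^2,\quad Z=M^{ck},\quad\ell=\log_2Z,\quad\sigma=Z^{-3},$$
$$\Gamma=800\ell^2,\qquad\kappa=\frac{(7\alpha)^{-k}}{72\ell^2},\qquad\varepsilon=\frac\kappa8.$$
Here $c$ is a sufficiently large absolute integer, so that each quantity of the form $M^{O(k)}\ell^{O(1)}$ met below is smaller than $\sqrt Z$.

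The algorithm can be read as a market. A node sells its parent rights to send flow through its subtree. Prices are updated only after enough trade to pay for the message. A node also buys capacity when it is cheap and resells it when it is expensive, and this profit pays for introducing new rights.

**Goods.** There are two kinds of goods, and every good $a$ has a weight $w_a$.

- A leaf $t$ has a *base good* for every set $\emptyset\ne S\subsetneq V_t$, of weight $2^{-|V_t|}/M$.
- A non-root node $t$ shares *virtual arcs* of weight $w_t$ with its parent. They join distinct elements of $V_t$, are created in opposite pairs $q,\bar q$, and are never deleted.

The *lower arcs* of an inner node $t$ are the virtual arcs of its children. They form a graph on the union $X_t$ of the children's sets. The lower arcs of a leaf $t$ are all ordered pairs $(u,v)$ of distinct elements of $V_t$, called *elementary arcs*. In trades and prices, such an arc stands for one unit of every base good $S$ of $t$ with $u\notin S$ and $v\in S$.

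A *route* of $t$ from $u$ to $v$ is a convex combination of incidence vectors of $u$–$v$ walks on the lower arcs of $t$. A bar denotes reversal. Each virtual arc $q$ of $t$ has a fixed *recipe* $R_q$, known to $t$ alone. This is a route of $t$ with the same ends as $q$, and $R_{\bar q}=\bar R_q$.

**Stocks and prices.** Every good has a *stock* $s_a$ and a *posted stock* $\hat s_a$. The posted stock is known to the one or two nodes that hold the good. The difference $s_a-\hat s_a$ is the sum of their private *balances*. The *price* of the good is $\pi_a=w_a/\hat s_a$. For an arc $a$, put
$$g_a=\pi_a-\pi_{\bar a},\qquad z_a=\pi_a+\pi_{\bar a},$$
and extend $\pi,g,z$ linearly to routes. Let $\operatorname{dist}_t$ be the distance on the lower arcs of $t$ with lengths $z$.

A *trade* adds a vector $\Delta$ to the acting node's balances, and hence to the stocks. It must satisfy $|\Delta_a|\le\varepsilon\hat s_a$ for every good.

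If a balance then exceeds $\varepsilon\hat s_a$ in absolute value, the good is *settled*. Each holder rounds its balance to the nearest multiple of $\varepsilon\hat s_a/2$, announces that multiple, and moves the rounded amount into $\hat s_a$. If $a$ is a virtual arc and now $\hat s_a<\sigma$, both $s_a$ and $\hat s_a$ receive a *gift* of $\sigma$. A new virtual arc starts with $s_a=\hat s_a=\sigma$, which also counts as a gift.

After a settlement, each balance is at most $\varepsilon\hat s_a/2$ in absolute value. Between steps, each is at most $\varepsilon\hat s_a$. In particular, all stocks stay positive.

**Reserves.** A *scale* is a power of two in $[Z^{-2},Z^4]$, so there are at most $7\ell$ scales. A non-root node $t$ privately keeps *reserves* $(R,\theta,\omega)$. A reserve consists of $\theta$ units of $R+\bar R$, where $R$ is a route between two elements of $V_t$, together with a *limit price* $\omega$. Each reserve has a scale and is either *minor* or *major*. We regard it as an undirected edge between the ends of $R$. It disappears when $\theta=0$.

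---

**Algorithm 1: minimization over $T$.**

*Initialization.* Base good $S$ of leaf $t$ has $s_S=\hat s_S=h_t(S)+\sigma$. Each leaf has a pair of virtual arcs between $v_-$ and every other element of its set, with the elementary arcs as recipes. Balances are zero and there are no reserves. The root sets $F=0$.

*Steps of a node $t$.* In each trade, $\tau>0$ is as large as allowed. Rule R1 is for inner nodes, and R2–R4 are for non-root nodes.

**R1.** Give each lower arc the cost $g_a+\kappa z_a$. If a simple cycle $P$ has negative cost, trade $\tau(\bar P-P)$. The root also does this for a simple $v_-$–$v_+$ path $P$ of cost below $\Lambda$, and in that case adds $\tau$ to $F$.

**R2.** If a virtual arc $q$ of $t$ has $|\pi_q-\pi(R_q)|>\kappa(\pi_q+\pi(R_q))$, trade $\pm\tau(1_q-R_q)$, with the sign of $\pi_q-\pi(R_q)$.

**R3.** If a reserve has $z(R)>\omega$, trade $\tau(R+\bar R)$ with $\tau\le\theta$, and subtract $\tau$ from $\theta$.

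**R4.** Suppose that distinct $u,v\in V_t$ have $\operatorname{dist}_t(u,v)\le\rho$ for a scale $\rho$, but are not joined by a path of at most $d$ major reserves of scale $\rho$. Put $\Theta=\Gamma w_t/\rho$. Regard the minor reserves of scale $\rho$ as edges with capacities $\theta$. Tentatively pack $u$–$v$ paths of at most $d$ such edges, greedily, each path exhausting an edge or bringing the total to $\Theta$.

- (a) If the total reaches $\Theta$, deduct the amounts used. Concatenate the routes along each packed path, and average in proportion to the packed amounts, to obtain a route $R$. Create a major reserve $(R,\Theta,4d\rho)$ of scale $\rho$, and a pair of virtual arcs with recipes $R,\bar R$.
- (b) Otherwise deduct nothing. Take a shortest $u$–$v$ path $P$ of lower arcs and trade $-\tau(P+\bar P)$ with $\tau\le\Theta$. Create a minor reserve $(P,\tau,2\rho)$ of scale $\rho$.

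*Schedule.* One node is active at a time. It applies rules until none applies, and marks each neighbor with which it settles or creates an arc. It then unmarks and calls a marked neighbor, which acts in the same way. It repeats this, and returns when it has no applicable rule and no mark. Initially each node has marked its children.

The root is called once for each value $\Lambda=1/M,2/M,4/M,\dots,Z$. It then outputs the integer nearest to $F$.

---

Every change that a node makes to a neighbor's data is followed by a call to that neighbor. Thus no rule applies anywhere when an outermost call of the root returns. We then say that the tree is *at rest*.

Let $\Omega$ be the total weight of the virtual arcs. Let $Q=\sum\omega\theta$, summed over all reserves. Let $\mathcal I$ be the sum of $\Lambda\tau$ over the path steps made so far. The analysis uses the potential
$$\Phi=\sum_aw_a\ln(s_a/\sigma)+\tfrac34Q+\mathcal I,$$
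which is initially nonnegative. Note that the base goods have total weight at most one.

**Lemma 8.** At all times, $Q\le Q^*:=112\,d\ell\,\Gamma W$.

*Proof.* Fix $t$ and a scale $\rho$. By Lemma 3 there are at most $2|V_t|$ major reserves. They contribute at most $8d\Gamma w_t|V_t|$ to $Q$.

When a minor reserve between $u$ and $v$ was bought, the packing had failed. The older reserves that the packing exhausted had total amount below $d\Theta$, and they met every $u$–$v$ path of at most $d$ older minor reserves. Call them the *blockers* of the new reserve. The amount of a reserve never increases.

All amounts are rational. Split the present minor reserves into parallel edges of a common size $\delta$ that divides $\Theta$. Process these pieces in order of purchase, putting each into the first layer in which its ends are not joined by a path of at most $d$ pieces.

A layer that rejects a piece contains an earlier piece of the same reserve or a piece of one of its blockers. There are fewer than $(d+1)\Theta/\delta$ such pieces, so at most $(d+1)\Theta/\delta$ layers are used. By Lemma 3, the total amount is at most $2|V_t|(d+1)\Theta$. Hence the minor reserves also contribute at most $8d\Gamma w_t|V_t|$. Sum over nodes and scales. ∎

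Define the *volume* of a trade as $\sum_a\pi_a|\Delta_a|$.

**Lemma 9.** The potential never decreases. A trade raises it by at least $\kappa/2$ times its volume. Moreover,
$$\Gamma(\Omega-2W)\le\Phi,\qquad\sum_{\text{settlements}}w_a\le\frac{4\Phi}{\varepsilon\kappa}.\tag{4}$$

*Proof.* The *quoted gain* of a trade is $\sum_a\pi_a\Delta_a$ plus the change in $\frac34Q+\mathcal I$. It is at least $\kappa$ times the volume:

- In R1 it exceeds $\kappa\tau z(P)$, and the volume is at most $\tau z(P)$.
- In R2 this is the condition of the rule.
- In R3 it is $\tau(z(R)-\frac34\omega)\ge\frac14\tau z(R)$.
- In R4(b) it is $\tau(\frac32\rho-z(P))\ge\frac12\tau z(P)$.

During a trade, $s_a$ stays within $3\varepsilon\hat s_a$ of $\hat s_a$. By the mean value theorem, the change in $w_a\ln s_a$ differs from $\pi_a\Delta_a$ by at most $4\varepsilon\pi_a|\Delta_a|$. Since $4\varepsilon=\kappa/2$, the claim about trades follows. Settlements change stocks only through gifts, which do not lower $\Phi$.

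Step R4(a) deducts a total amount of at most $d\Theta$ at limit price $2\rho$, and creates an amount $\Theta$ at limit price $4d\rho$. It therefore raises $\Phi$ by at least $\frac32d\Gamma w_t\ge2\Gamma w_t$, while it raises $\Omega$ by $2w_t$. Initially $\Omega\le2W$, so the first bound in (4) holds.

Before a good is settled, a volume of at least $\varepsilon w_a/2$ has been traded in it since its creation or last settlement. This gives the second bound. ∎

Now substitute recipes repeatedly, so that all stocks and all contents of reserves are expressed in base goods. Let $H_t(S)$ be the resulting total amount of base good $S$ of leaf $t$, and put $H_t(\emptyset)=H_t(V_t)=0$. For a vector $x$, write $x(S)=\sum_{v\in S}x_v$.

**Lemma 10.** Each $H_t$ is a capacity function of the form
$$H_t(S)=h_t(S)+\gamma_t(S)-x_t(S),\tag{5}$$
where $\gamma_t$ is a capacity function, $x_t\in\mathbb R^{V_t}$, $x_t(V_t)=0$, and $\sum_tx_t=F(1_{v_+}-1_{v_-})$.

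If at most $3Z$ gifts have been made, then $F\le\nu+1/Z$, all stocks are at most $Z$, and all virtual arcs have prices in $[1/(MZ),\,MZ^3]$.

*Proof.* Apart from gifts, R2–R4 leave every $H_t$ unchanged.

Substitution turns the cycle or path of R1 into a convex combination of closed walks, or of $v_-$–$v_+$ walks, on elementary arcs. Replacing one unit of an elementary arc $(u,v)$ of $t$ by its reverse changes $H_t(S)$ by $1_S(u)-1_S(v)$. Let $x_t$ be the net inflow of the accumulated flow on the elementary arcs of $t$. It has the stated properties.

The remaining term $\gamma_t$ comes from the initial excess $\sigma$ and from the gifts. It is a nonnegative combination of the capacity functions $1[\emptyset\ne S\ne V_t]$ and $1[u\notin S,\ v\in S]$. This proves (5), so $H_t$ is submodular. It is nonnegative because stocks and reserves are.

A recipe has total mass at most $dM$, so a virtual arc expands into elementary arcs of total mass at most $(dM)^k$. With at most $3Z$ gifts,
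$$\sum_t\max\gamma_t\le M\sigma+3Z\sigma(dM)^k\le1/Z.$$
Summing (5) at a minimizing set gives $0\le\nu+1/Z-F$.

Adding (5) for $S$ and its complement gives $H_t(S)\le2M+2$, which bounds the base stocks. A virtual arc expands into elementary arcs of total mass at least one, and each elementary arc $(u,v)$ contains a unit of the base good $\{v\}$. Its stock is thus at most $\sum_t\sum_vH_t(\{v\})\le M(2M+2)$. So all stocks and posted stocks are at most $Z$. Virtual arcs also satisfy $\hat s_a\ge\sigma$ and $1/M\le w_a\le M$, which gives the price bounds. ∎

**Lemma 11.** If the tree is at rest and at most $3Z$ gifts have been made, then
$$\Lambda(\nu-F)\le96\,\ell\,(\Omega+1+Q^*).$$

*Proof.* For a vector $y$ and an arc $a=(u,v)$, write $y(a)=y_v-y_u$.

*Local potentials.* At an inner node $t$ there is no negative cycle. Hence there is $y^t$ with $y^t(a)\le g_a+\kappa z_a$ on all lower arcs. Applying this to $a$ and $\bar a$ gives
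$$|y^t(a)-g_a|\le\kappa z_a.\tag{6}$$
At the root, an extra arc $(v_+,v_-)$ of cost $-\Lambda$ creates no negative cycle, so there we can also require $y^t_{v_+}-y^t_{v_-}\ge\Lambda$.

At a leaf, take $y^t=\sum_S\pi_S1_S$. Then $y^t(a)=g_a$, so (6) holds, and $\operatorname{dist}_t$ is the metric $z$ of Lemma 7.

*Distances.* Since R2 does not apply, $\pi_q$ and $\pi(R_q)$ are within a factor $1+3\kappa$ of each other for every virtual arc $q$. In particular,
$$|g_q-g(R_q)|\le3\kappa z(R_q),\qquad\tfrac12z_q\le z(R_q)\le2z_q.\tag{7}$$

We claim that every finite distance between distinct elements of $V_t$ lies in $(Z^{-2},Z^4]$. At an inner node, the upper bound follows from the price bounds of Lemma 10. At a leaf, it follows from those bounds and (7), applied to the initial arcs through $v_-$. If a distance were at most $Z^{-2}$, then, since R3 and R4 do not apply, some major reserve would have $z(R_q)\le4dZ^{-2}$. This contradicts $z(R_q)\ge z_q/2\ge1/(MZ)$.

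So for distinct $u,v\in V_t$ at finite distance, there is a scale $\rho$ with $\rho/2<\operatorname{dist}_t(u,v)\le\rho$. Again because R3 and R4 do not apply, $u$ and $v$ are joined by a path of at most $d$ virtual arcs $q$ of $t$ with
$$\sum_qz(R_q)\le4d^2\rho\le\alpha\operatorname{dist}_t(u,v).\tag{8}$$

*A global potential.* Put $\eta_j=(7\alpha)^j\kappa$. We define one vector $y$, from the root downward, such that
$$|y(a)-g_a|\le\eta_jz_a\tag{9}$$
on the lower arcs of every inner node of depth $j$. Start with the root's local potential.

Let $t$ have depth $j+1$, so that $y$ is already defined on $V_t$. Put $\varphi=y-y^t$ on $V_t$. For a virtual arc $q$ of $t$, (9), (7) and (6) give
$$|\varphi(q)|\le|y(q)-g_q|+|g_q-g(R_q)|+|g(R_q)-y^t(q)|\le(2\eta_j+4\kappa)z(R_q).$$
By (8), $\varphi$ is $6\alpha\eta_j$-Lipschitz for $\operatorname{dist}_t$.

If $t$ is inner, extend $\varphi$ to $X_t$ by McShane's formula
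$$\varphi_v=\min_{u\in V_t}\big(\varphi_u+6\alpha\eta_j\operatorname{dist}_t(u,v)\big),$$
using zero on components that miss $V_t$. Set $y=y^t+\varphi$ on $X_t$. Elements of $X_t\setminus V_t$ occur only below $t$, so they had no earlier value. Now (9) holds at $t$, since $\kappa+6\alpha\eta_j\le\eta_{j+1}$.

If $t$ is a leaf, then $6\alpha\eta_j\le\eta_k=1/(72\ell^2)$. Lemma 7 applies with $J=4\ell$ and $m=\ell$, and gives
$$\hat H_t(y)\le24\ell\sum_S\pi_SH_t(S).\tag{10}$$

*The gap.* Substituting recipes raises total value by a factor of at most $(1+3\kappa)^k\le2$. Also, $\pi_as_a\le2w_a$ for every good, and $z(R)\le\omega$ for every reserve. Therefore
$$\sum_t\sum_S\pi_SH_t(S)\le2\big(2(\Omega+1)+Q\big)\le4(\Omega+1+Q^*).\tag{11}$$

Each level set of $y$ at a level between $y_{v_-}$ and $y_{v_+}$ is feasible in the definition of $\nu$. Hence, by (5),
$$\sum_t\hat H_t(y)\ge\sum_t\hat h_t(y)-F(y_{v_+}-y_{v_-})\ge(\nu-F)(y_{v_+}-y_{v_-}).$$
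If $\nu\ge F$, the last expression is at least $\Lambda(\nu-F)$, and (10) and (11) finish the proof. If $\nu<F$, there is nothing to prove. ∎

**Theorem 1.** Algorithm 1 terminates and outputs $\nu$. If $\mathrm{bits}_t$ bits cross the edge above $t$, then
$$\sum_tw_t\,\mathrm{bits}_t\le W(\log M)^{O(k)}.$$
Given the tables of the $h_t$, it takes $2^{O(b_0)}M^{O(1)}(\log M)^{O(k)}$ bit operations, where $b_0$ is the largest size of a leaf's set.

*Proof.* We show by induction on the steps that at most $Z$ gifts are made. This holds initially. If it holds before a step, there are at most $Z$ virtual arcs, so at most $3Z$ gifts have been made after the step. Lemmas 10 and 11 therefore apply up to that time. Let $D=\Omega+1+Q^*$, which is nondecreasing.

There are at most $2\ell$ values of $\Lambda$. The first contributes at most $(\nu+1/Z)/M\le2$ to $\mathcal I$. Each later value starts from a state that was at rest for $\Lambda/2$. By Lemmas 10 and 11, it contributes at most $192\ell D+1$. The logarithmic terms of $\Phi$ total at most $4\ell(\Omega+1)$. Thus
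$$\Phi\le400\,\ell^2D.$$
Since $\Gamma=800\ell^2$, the first bound in (4) gives $2(\Omega-2W)\le\Omega+1+Q^*$. Consequently,
$$D=O(\ell^4W),\qquad\Phi=O(\ell^6W),\qquad\Omega+\sum_{\text{settlements}}w_a=O(\ell^6\kappa^{-2}W).\tag{12}$$
Every gift accompanies the creation or settlement of an arc of weight at least $1/M$. The number of gifts is therefore $O(\ell^6\kappa^{-2}M^2)\le Z$, which completes the induction.

A trade limited by some condition $|\Delta_a|\le\varepsilon\hat s_a$ has volume at least $\varepsilon2^{-b_0}/M$. A step R4(a), or a purchase with $\tau=\Theta$, raises $\Phi$ by at least $\kappa/M$. Every other step sells out a reserve that an earlier step created. By Lemma 9 and (12), the number of steps is at most $2^{b_0}M^{O(1)}(\log M)^{O(k)}$. Each call is charged to a mark, so the algorithm terminates.

At the end $\Lambda=Z$, and so $-1/Z\le\nu-F\le96\ell D/Z<1/2$. The output is $\nu$.

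A creation transmits two names. A settlement transmits an arc index and bounded integers. Each mark is initial or is charged to one of these events. Every event thus costs $O(\ell)$ bits, and (12) gives the communication bound.

Finally, each step needs only price evaluations, shortest paths, negative cycle detection and greedy packing. A settlement multiplies a posted stock by $1+i\varepsilon/2$ for a bounded integer $i$, and possibly adds $\sigma$. Minor amounts arise from posted stocks and from $\Theta$ by scaling with short rationals, minima and differences. Recipes are averages weighted by these amounts. All other quantities affect posted stocks only through the rounded integers. Hence all numbers have length polynomial in $\ell$, $2^{b_0}$ and the number of steps. ∎

### D. Verification on an arbitrary network

It remains to find a tree whose expensive edges have small separators. We use the ball growing of [16], [17].

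**Lemma 12.** For $1\le k\le\log_2N$, the subsystems can construct a tree of nested clusters, of depth at most $k$, whose leaves are the subsystems and whose root is the whole network. Each cluster $t$ has a leader. Unless $t$ is the root, its leader is joined to its parent's leader by a path of at most $w_t$ links, where $w_t$ is an integer. If $\mu_t$ signals have exactly one end in $t$, then
$$\sum_tw_t(\mu_t+2)\le\mu\,r^{1/k}(\log N)^{O(k)}.$$
The construction, including the delivery of the lists of these signals to the leaders, has communication within the same bound.

*Proof.* Build a rooted spanning tree with $O(\mu+r\log r)$ messages of $O(\log N)$ bits [21], and use it to compute $r$, $\mu$ and $N$. Put $a=\lceil r^{1/k}\rceil$ and $\varrho=1+\lceil a\log_2\mu\rceil$.

The clusters of level $0$ are the subsystems. To form level $j+1$, count only signals between distinct clusters of level $j$. Start a ball at an unassigned cluster. While the number of signals between the ball and unassigned clusters exceeds $1/a$ times the number inside the ball, absorb all adjacent unassigned clusters. Then start another ball.

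Every absorption after the first multiplies the inside count by more than $1+1/a$. So a ball has at most $\varrho$ layers. Charge each signal between two balls to the ball completed first. By induction, at most $\mu/a^j$ signals join distinct clusters of level $j$.

Attach the spanning tree of each absorbed cluster through one link. The depths then satisfy $d_{j+1}\le d_j+\varrho(2d_j+1)$, so $2d_j+1\le(2\varrho+1)^j$. Stop when one cluster remains. If this has not happened by level $k-1$, let level $k$ be the whole network, whose spanning tree has depth below $r\le(2\varrho+1)^k$.

Leaders are the roots of these spanning trees, and we take $w_t=(2\varrho+1)^{j+1}$ at level $j$. By connectivity $\mu_t\ge1$, and therefore
$$\sum_tw_t(\mu_t+2)\le\sum_{j<k}6\mu\,a^{-j}(2\varrho+1)^{j+1}\le\mu\,r^{1/k}(\log N)^{O(k)}.$$

To implement a level, a token traverses the global spanning tree and starts the balls one at a time. Each layer takes two traversals of the ball's tree, one to count and one to absorb. A subsystem informs its neighbors when it is absorbed. This takes $O(\mu+\varrho r)$ messages per level.

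Finally, from the bottom up, each leader sends its list of signals to its parent's leader. This also sets up the return paths. The parent's own list consists of the signals that it receives exactly once. ∎

---

**Algorithm 2: verification of structural controllability.**

1. Construct the tree of Lemma 12 with $k=\big\lceil\sqrt{\log_2r/\log_2\log_2N}\,\big\rceil$.
2. Mark the states with $u\to x$. When $x(e)$ is first marked, report $e$ to its receiver, which marks every state $x$ with $e\to x$. Acknowledge a report after the reports it caused have been acknowledged.
3. Each subsystem factors the characteristic polynomial of $A_i$ with its free entries set to zero. It finds its own critical polynomials among the factors by rank tests.
4. A token visits all subsystems. Its holder broadcasts, along the spanning tree, each of its critical polynomials that has not yet been broadcast. For a root $\lambda$ of each such polynomial, the network computes the minimum in Lemma 6 by Algorithm 1, as detailed below.
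5. Along the spanning tree, announce **True** if all states are marked and all minima equal $n$, and **False** otherwise.

---

**Theorem 2.** Under the assumptions of Section II, Algorithm 2 is deterministic and lets every subsystem decide whether (1) is structurally controllable. Its communication is at most
$$(K+1)\,\mu\;2^{O(\sqrt{\log r\,\log\log N})}(\log N)^{O(1)}+O(rL)$$
bits. Its computation is $2^{O(b)}$ times a polynomial in the length of the input. In particular, if all subsystems are pattern subsystems, it uses $\mu N^{o(1)}$ bits and polynomial time.

*Proof.* Since the known entries are rational, ranks at $\lambda$ depend only on its minimal polynomial, and they can be computed in the corresponding number field. Correctness follows from Lemmas 4–6, once step 4 is put in the form required by Algorithm 1.

*Choice of leaves.* A subsystem that is not a pattern subsystem remains a leaf. It tabulates $f_i^\lambda$ by at most $2^b$ rank computations.

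For a pattern subsystem we avoid this table. The nonzero entries of $\Pi_i(\lambda)$ that contain no parameter are some diagonal entries $\lambda$ and the ones in $C_i$ and $I$. They form a forest in the bipartite graph of rows and columns. Two terms of a determinant that use the same free entries would differ by a cycle in this forest. Treating each diagonal entry of the form $\lambda-\xi$ as a new indeterminate, we see that no terms cancel. Hence ranks equal maximum matching sizes.

Introduce a private element for each row and each column of $\Pi_i(\lambda)$. By the max-flow min-cut theorem, $f_i^\lambda(S)$ is the minimum, over sets $U$ with $U\cap\mathcal S_i=S$, of the sum of:

- the number of rows in $U$;
- the number of nonzero entries whose column is in $U$ and whose row is not;
- the number of columns outside $U$ that are permanent or belong to a signal in $U$;
- minus the number of signals in $U$ that leave $i$.

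This is a sum of $N^{O(1)}$ submodular terms, each on at most two elements. Make each term a leaf below $i$, simulated by $i$, with weight $1/M$.

*Normalization.* Let $f$ be the function at a leaf, with ground set $V$. Add the elements of $V$ in any order, and let $x_v$ be the increment of $f$ caused by $v$. By submodularity, $f'(S)=f(S)-f(\emptyset)-x(S)$ is a capacity function. So is
$$h(S)=f'(S\cap V)+\sum_{x_v>0}x_v\,1[v\in S,\ v_-\notin S]+\sum_{x_v<0}|x_v|\,1[v\notin S,\ v_+\in S]$$
on $V\cup\{v_-,v_+\}$. When $v_+\in S$ and $v_-\notin S$, the value $h(S)$ differs from $f(S\cap V)$ by a constant known to the leaf. These constants are summed along the spanning tree. The minimum in Lemma 6 is thus obtained from $\nu$.

*Cost.* For a cluster $t$ we have $|V_t|=\mu_t+2$. With the chosen $k$, a power of two $M=N^{O(1)}$ meets the requirements of Theorem 1. The extra leaves add one to the depth and at most one to $W$.

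A message on the edge above a cluster $t$ travels over at most $w_t$ links, with a header of $O(\log N)$ bits. By Theorem 1 and Lemma 12, one minimization costs $\mu r^{1/k}(\log N)^{O(k)}$ bits. Step 1 obeys the same bound. Steps 2 and 5 take $O(\mu)$ messages, and the broadcasts add $O(rL+rK\log N)$ bits. Substituting $k$ gives the communication bound.

The bound on computation follows from Theorem 1, since $b_0\le\max(b,2)+2$ and $(\log N)^{O(k)}=N^{o(1)}$. ∎

### E. A lower bound on every network

**Theorem 3.** Fix a weakly connected loopless directed multigraph with $\mu\ge1$ edges, and an integer $K\ge1$. There is a family of systems with this signal graph, with at most $K$ critical polynomials, $N=O(K\mu)$ and $L=O(K\log(K+1))$, that has the following property. Every asynchronous algorithm that decides structural controllability on the family with error probability at most $1/3$ uses $\Omega(K\mu)$ bits in the worst case.

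*Proof.* For each edge $e$, choose sets $X_e,Y_e\subseteq\{1,\dots,K\}$ and add a separate cascade. The sender gets an input $u$ and states
$$\dot\xi_j=\xi_{j+1}+c_ju\quad(1\le j\le K),\qquad\dot\xi_{K+1}=c_{K+1}u,$$
where $\sum_jc_js^{K+1-j}=P_e(s):=\prod_{a\in X_e}(s-a)$. This part is controllable because $c_{K+1}\ne0$. Its transfer function to $\xi_1$ is $P_e(s)/s^{K+1}$. The receiver gets inputs $u_a$ and states
$$\dot\zeta_a=a\zeta_a+\psi_e\xi_1+1[a\notin Y_e]\,u_a\qquad(1\le a\le K).$$
Only $1,\dots,K$ can be critical.

The cascade passes the Hautus test at $0$. Its eigenvalue $a$ is simple. The corresponding left eigenvector, normalized at $\zeta_a$, has products $\psi_eP_e(a)/a^{K+1}$ and $1[a\notin Y_e]$ with the columns of $u$ and $u_a$, and zero with the other input columns. Hence the whole system is structurally controllable if and only if $X_e\cap Y_e=\emptyset$ for every $e$.

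Choose a cut that contains at least $\mu/2$ edges, and take both sets empty on all other edges. Two players can each simulate one side of the cut. In turn, each runs its side until no event is pending and then forwards the messages that cross the cut. With a constant factor of overhead, they decide set disjointness on a universe of at least $K\mu/2$ elements. This needs $\Omega(K\mu)$ bits, even with error probability $1/3$ [22]. ∎

On this family, Algorithm 2 uses $(K\mu)^{1+o(1)}$ bits.

## V. Illustrative Examples

Consider two subsystems joined by one signal $e$:
$$\dot\xi_1=\xi_2+u,\quad\dot\xi_2=-u,\qquad\text{and}\qquad\dot\zeta=\zeta+\psi_e\xi_1.$$
The underlying pattern is structurally controllable, so a test based on patterns accepts it. All states are excited, and the only critical number is $1$. The local matrices are
$$\Pi_1(1)=\begin{bmatrix}1&-1&1&0\\0&1&-1&0\\1&0&0&1\end{bmatrix},\qquad\Pi_2(1)=\begin{bmatrix}0&1\end{bmatrix}.$$
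The sum in Lemma 6 is $2+0$ for $S=\emptyset$ and $2+1$ for $S=\{e\}$. Its minimum is below $n=3$, so Algorithm 2 returns **False**. Indeed, a zero of the first subsystem cancels the pole of the second for every gain.

If the second equation is changed to $\dot\xi_2=-2u$, the pattern stays the same. Both sums become $3$, and the algorithm returns **True**.

As a second example, take a subsystem with $A_i=0$, no input, no leaving signal and a known matrix $G_i$. Then $f_i^0$ is the rank function of the columns of $G_i$. Every matroid representable over $\mathbb Q$ arises in this way, which is why Algorithm 1 is designed for general submodular functions.

## VI. Conclusions and Further Research

We extended distributed verification of structural controllability to subsystems with known rational entries, coupled through signals with free gains. Apart from broadcasting the critical polynomials, the communication is $N^{o(1)}$ bits per signal for each such polynomial and for the initial steps. On every network, the dependence on $K\mu$ is optimal in the worst case up to a subpolynomial factor. By duality, the results also hold for observability of the transposed model.

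Three questions remain open here. The first is whether the factor $2^{O(b)}$ in the computation can be removed without increasing the communication. The second is whether the factor $N^{o(1)}$ can be made polylogarithmic, and whether the steps can be run concurrently. The third concerns signals whose gains are also known, for which Lemmas 5 and 6 no longer apply.
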